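# Confidence Intervals Shorter than the Oracle's when Invalid Instruments Share Levels of Violation

Claude

*Autonomous unpublished manuscript*

**Summary.** Instrumental variables methods under the plurality rule are usually judged against an oracle that is told which instruments are valid. Guo, Kang, Cai and Small showed that two-stage hard thresholding with voting matches the oracle's width in low dimensions. We show that this width can be beaten, and we find the exact limit of the improvement. We work in a Gaussian linear model with $n$ observations and $q$ individually strong instruments whose ratios take a bounded number of well-separated values. We construct a uniformly valid interval and prove that no valid interval is asymptotically shorter in the local minimax sense. In low dimensions, its length relative to the oracle's can approach, but not pass, $2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is the condition number of the instruments' covariance. With constant separation, the results need no sparsity and hold for $q\le(2-\eta)n$, provided at most $(1-\eta)n$ instruments are valid. This includes cases with more invalid instruments than observations, where the oracle interval does not exist. For independent instruments we compute the limiting variance and show that the threshold $q=2n$ is sharp when the majority rule fails.

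## 1. Introduction

### 1.1. *Motivation: The Losing Votes*

Each relevant instrument has a ratio, its reduced-form coefficient for the outcome divided by its coefficient for the exposure. Instruments with the same ratio form a class. The plurality rule says that the valid instruments form the largest class. Guo et al. [2016] find this class by two-stage hard thresholding (TSHT) with voting and then apply two-stage least squares (TSLS). Their Theorem 2 shows that, in low dimensions, the resulting interval is asymptotically as short as the oracle TSLS interval. They describe this length as optimal.

Their separation assumption (IN3), however, concerns every pair of relevant instruments, including pairs of invalid ones. Any two ratios are either equal or far apart, as is also automatic when the parameters are fixed. The ballots therefore reveal all the classes, although only the winner is kept. Ties among invalid instruments arise naturally when several of them act through one common pathway.

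This paper determines what the losing classes are worth.

### 1.2. *Prior Work*

The oracle has remained the target of later work. Windmeijer et al. [2019, 2021] and Apfel and Liang [2024] reach it with other selection methods. Lin et al. [2024] allow many weak and invalid instruments, but fewer instruments than observations, and apply limited information maximum likelihood (LIML) to the selected valid set. Burman et al. [2026] obtain a selection-free estimator that is, to first order, an average over the valid instruments. Guo [2023] and Mei et al. [2026] accept wider intervals in return for protection against selection errors. Patel et al. [2021] use invalid instruments to trade bias for variance, whereas our gain comes with no asymptotic bias. Foley et al. [2021] cluster ratios in order to discover mechanisms. We know of no earlier efficiency bound that accounts for ties among invalid instruments.

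Several of our ingredients are classical. Correlated auxiliary equations can reduce variance [Zellner, 1962, Qian and Schmidt, 1999]. Profiling out the first stage, as LIML does, avoids many-instrument bias [Bekker, 1994], and we estimate the error covariance as in Rao [1971]. Our limiting variance solves an equation of regularized Tyler type [Tyler, 1987, Pascal et al., 2014]. Hanly and Tse [2001] found a related pooling of degrees of freedom in multi-antenna communication. Our net arguments split the sphere in the manner of Rudelson and Vershynin [2009]. Our last lower bound combines the integration by parts behind the van Trees inequality [Gill and Levit, 1995] with the identity of Pratt [1961].

### 1.3. *Our Contributions*

We make three contributions under the Gaussian model and the assumptions of Section 2.1.

First, we find the optimal length, including its constant, and attain it without knowing the classes or the error covariance (Theorems 1 and 2).

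Second, we compare this length with the oracle's. When the instrument matrix has full column rank, we characterize when the improvement is strict and give the sharp bound on its size (Theorem 3).

Third, we study independent instruments whose number is proportional to $n$. The oracle pays one degree of freedom for each invalid instrument, while the optimal interval pays an explicit fraction of one (Theorem 4). Suppose the majority rule fails, the ratios are fixed and the first-stage coefficients are of constant order. Then length of order $1/n$ is attainable when $\lim q/n<2$, and no order below $1/\sqrt n$ is attainable when $\lim q/n>2$ (Theorem 5). The high dimensional theory of Guo et al. [2016] permits many irrelevant variables but only $o(n^{1/3})$ relevant instruments.

Section 2 gives the model, Section 3 the procedure and Section 4 the theory. Section 5 evaluates an example and Section 6 discusses limitations. The proofs are in Sections A and B.

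## 2. Model

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the pseudo-inverse. For a $2n\times2n$ matrix $A$, $\operatorname{ptr}(A)$ is the $2\times2$ matrix of the traces of its four $n\times n$ blocks. The Lebesgue measure of a confidence set is $|\mathrm{CI}|$. Put
$$u(b)=(b,1)^\top,\qquad a(b)=(1,-b)^\top,\qquad e_1=(1,0)^\top .$$

### 2.1. *Model and Assumptions*

We observe $Y,D\in\mathbb R^n$ and $Z\in\mathbb R^{n\times q}$, with columns $Z_j$, from
$$Y=D\beta+Z\pi+e,\qquad D=Z\gamma+\epsilon .$$
All instruments are relevant. We omit covariates, since covariates jointly Gaussian with $Z$ can be projected out at the cost of one observation each. The reduced form is
$$(Y,D)=ZB+E,\qquad B_{j\cdot}=\gamma_j\,u(\ell_j)^\top,\qquad \ell_j=\beta+\pi_j/\gamma_j. \tag{1}$$

DEFINITION 1. *The distinct values $b_1,\dots,b_K$ of the $\ell_j$ are the levels, and the sets $\mathcal C_k=\{j:\ell_j=b_k\}$ are the classes. We take $b_1=\beta$, so that $\mathcal V=\mathcal C_1$ is the valid set. Its complement is $\mathcal I$. We write $u_k=u(b_k)$ and $a_k=a(b_k)$.*

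Fix constants $M>1$ and $K_0$, and sequences $\delta=\delta_n$ and $\Delta=\Delta_n$ in $(0,1]$. Let $\mathcal P_n$ be the set of parameters satisfying the following conditions.

(C1) (Normality) The rows of $Z$ are i.i.d. $N(0,\Sigma)$ and, independently, the rows of $E$ are i.i.d. $N(0,\Theta)$. Both matrices are unknown and have eigenvalues in $[1/M,M]$.

(C2) (Plurality and separated levels) We have $|\mathcal C_1|>|\mathcal C_k|$ for $k\ge2$, and $K\le K_0$. The levels lie in $[-M,M]$ and are at least $\Delta$ apart.

(C3) (Individual strength) We have $\delta\le|\gamma_j|\le M$ for all $j$, where $n\delta^2\Delta^2/\log n\to\infty$.

Conditions (C2) and (C3) are versions of (IN1-P), (IN2) and (IN3) of Guo et al. [2016]. They add boundedness, use $\log n$ for $\log p_z$, and let the constant in (IN3) diverge. Our condition on the dimension is as follows, with $\eta\in(0,1)$ fixed.

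(D) Either $q\le(1-\eta)n$; or $q\le(2-\eta)n$, $|\mathcal V|\le(1-\eta)n$ and $\Delta\ge\eta$.

### 2.2. *Two Variances*

Let $\sigma^2=a_1^\top\Theta a_1$ be the variance of the structural error. The oracle variance is
$$V_{\rm or}=\sigma^2\Big/\min_x\|Z_{\mathcal V}\gamma_{\mathcal V}-Z_{\mathcal I}x\|^2 .$$
For fixed parameters, $nV_{\rm or}$ converges to the variance in Theorem 2 of Guo et al. [2016]. If $|\mathcal I|\ge n$, then $V_{\rm or}=\infty$ almost surely.

For $\ell'\in\mathbb R^q$ and a positive definite $2\times2$ matrix $S$, let $X_{\ell',S}$ be the $2n\times q$ matrix with columns $S^{-1/2}u(\ell'_j)\otimes Z_j$. Let $P_{\ell',S}$ be the projection onto the orthogonal complement of its range. Let $G$ be the $2n\times K$ matrix with columns $\Theta^{-1/2}e_1\otimes Z_{\mathcal C_k}\gamma_{\mathcal C_k}$. Define
$$V=V(\ell,\gamma,\Theta)=\big[(G^\top P_{\ell,\Theta}\,G)^{-1}\big]_{11}, \tag{2}$$
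with $V=\infty$ if the matrix is singular. This is the Cramér–Rao bound for $\beta$, given $Z$, when all the classes are known.

## 3. Confidence Interval Estimation Using All Classes

### 3.1. *An Illustration in Low Dimensions*

EXAMPLE 1. Take five instruments with $\gamma_j=1$ and $\Theta=I$. The first three are valid, $\beta=0$, and the last two share a level $b\ne0$. For $0\le\varrho<1$, let
$$\Sigma=I+\varrho(xy^\top+yx^\top),\qquad x=(1,1,1,0,0)^\top/\sqrt3,\qquad y=(0,0,0,1,-1)^\top/\sqrt2 .$$

The difference between the estimated ratios of instruments 4 and 5 is asymptotically centred at zero, whatever $b$ is. It is also correlated with the oracle estimator, so it can serve as a control variate. The general procedure captures all such corrections through one least squares fit.

### 3.2. *Estimating the Classes, the Levels and the Error Covariance*

Let $\mathcal L$ be the set of vectors in $[-2M,2M]^q$ with at most $K_0$ distinct values, these values being at least $\Delta/2$ apart and each occurring at most $(1-\eta)n$ times. Let $r=(Y^\top,D^\top)^\top$ and $r_S=(S^{-1/2}\otimes I_n)r$. Define
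$$\widehat\ell(S)\in\operatorname*{argmin}_{\ell'\in\mathcal L}\|P_{\ell',S}\,r_S\|^2,\qquad
\widehat\Theta(\ell')=\operatorname*{argmin}_{A=A^\top}\big\|P_{\ell',I}(rr^\top-A\otimes I_n)P_{\ell',I}\big\|_F . \tag{3}$$
Start from $S=I$ and apply the update $S\leftarrow\widehat\Theta(\widehat\ell(S))$ a total of $\lceil\log n\rceil$ times. Call the result $\widehat S$, and set $\widehat\ell=\widehat\ell(\widehat S)$ and $\widehat\gamma=X_{\widehat\ell,\widehat S}^+\,r_{\widehat S}$.

### 3.3. *Point Estimate, Standard Error, and Confidence Interval*

Let $\widehat\beta$ be the most frequent entry of $\widehat\ell$. Let $\widehat V=V(\widehat\ell,\widehat\gamma,\widehat S)$, with the largest class listed first. The interval is
$$\widehat\beta\pm z_{1-\alpha/2}\sqrt{\widehat V}. \tag{4}$$
If some step is undefined, we report $[-M,M]$.

When $q\le(1-\eta)n$, the search over partitions can be skipped. The ordinary least squares ratios are uniformly within $o_P(\Delta)$ of the $\ell_j$, so pairwise comparisons like the TSHT ballots recover the classes. The residual covariance estimates $\Theta$ at rate $n^{-1/2}$, and only a $K$-dimensional minimization remains. When $q>n$, we have no fast algorithm for (3).

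## 4. Theoretical Results

### 4.1. *The Optimal Length*

We first show that the procedure recovers every class.

LEMMA 1. *Suppose* (C1)–(C3) *and* (D) *hold. With probability tending to one, uniformly over $\mathcal P_n$, $\widehat\ell$ has the same classes as $\ell$, and*
$$\|\widehat S-\Theta\|\le C\sqrt{\log n/n},\qquad n\sum_j\gamma_j^2(\widehat\ell_j-\ell_j)^2\le C\log n .$$

THEOREM 1. *Suppose* (C1)–(C3) *and* (D) *hold. Along every sequence of parameters in $\mathcal P_n$,*
$$(\widehat\beta-\beta)/\sqrt V\xrightarrow{d}N(0,1),\qquad \widehat V/V\xrightarrow{p}1,$$
*and $c\le n\|\gamma_{\mathcal V}\|^2V\le C$ with probability tending to one, for positive constants $c,C$. In particular, the coverage of* (4) *tends to $1-\alpha$ uniformly over $\mathcal P_n$.*

The next theorem shows that (4) cannot be shortened, even locally and even if the classes are revealed. Put $\psi(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function.

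THEOREM 2. *Suppose* (D) *holds. Fix $\epsilon_0\in(0,1/4]$ and a sequence $\theta_n^0\in\mathcal P_n$. Let $\mathcal N_n$ consist of the parameters that have the same classes, $\Sigma$ and $\Theta$ as $\theta^0_n$ and satisfy $|b_k-b_k^0|\le\epsilon_0\Delta$ and $|\gamma_j-\gamma_j^0|\le\epsilon_0\delta$ for all $k,j$. If $\liminf_n\inf_{\mathcal N_n}\mathbf P_\theta(\beta\in\mathrm{CI})\ge1-\alpha$, then*
$$\liminf_n\sup_{\theta\in\mathcal N_n}\mathbf E_\theta\,\psi\Big(\frac{|\mathrm{CI}|}{2\sqrt V}\Big)\ge1-\alpha,
\qquad\text{and hence}\qquad
\liminf_n\sup_{\theta\in\mathcal N_n}\mathbf E_\theta\frac{|\mathrm{CI}|}{2z_{1-\alpha/2}\sqrt V}\ge1 .$$

The set $\mathcal N_n$ satisfies (C1)–(C3) and (D) with adjusted constants. By Theorem 1, interval (4) with those constants attains equality in the first bound.

### 4.2. *Comparison with the Oracle in Low Dimensions*

THEOREM 3. *Suppose $Z$ has full column rank, and let $\kappa$ be the condition number of $Z^\top Z$. Then*
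$$\frac{4\kappa}{(1+\kappa)^2}\,V_{\rm or}\le V\le V_{\rm or}. \tag{5}$$
*Let $\phi=Z_{\mathcal I}^+Z_{\mathcal V}\gamma_{\mathcal V}$. Then $V=V_{\rm or}$ if and only if, for every $k\ge2$, either $a_k^\top\Theta a_1=0$ or $\phi_{\mathcal C_k}$ is a multiple of $\gamma_{\mathcal C_k}$.*

*In Example 1, $\kappa\to(1+\varrho)/(1-\varrho)$ and $V/V_{\rm or}\to1-\varrho^2/(1+b^2)$ in probability. Taking $b$ small shows that the constant in* (5) *is sharp.*

The improvement is thus strict, apart from coincidences, as soon as two invalid instruments share a level and are correlated with the valid ones. In Example 1 with $\varrho=0.9$ and $b=0.5$, no two instruments have absolute correlation above $0.37$. The optimal interval is asymptotically 59% as long as those of TSHT and the oracle.

This does not contradict the textbook efficiency of TSLS, which compares only estimators built from the valid moment conditions.

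### 4.3. *Invalid Instruments in High Dimensions*

For a fixed number of independent, standardized instruments, $\kappa\to1$ and (5) leaves no gain. This changes when $q$ is proportional to $n$. Consider the following setting.

(P) Condition (C1) holds with $\Sigma=I$. The matrix $\Theta$ and the distinct levels $b_1,\dots,b_K$ are fixed, the plurality rule holds, and $|\mathcal C_k|/n\to\nu_k<\infty$.

Write $\nu=\sum_k\nu_k$ and $\bar\nu=\nu-\nu_1$.

THEOREM 4. *Suppose* (P) *and* (C3) *hold, with $\nu<2$ and $\nu_1<1$. The equation*
$$\Lambda=\Theta+\sum_{k=1}^K\nu_k\frac{u_ku_k^\top}{u_k^\top\Lambda^{-1}u_k} \tag{6}$$
*has a unique positive definite solution, and*
$$n\|\gamma_{\mathcal V}\|^2V\xrightarrow{p}\frac{\sigma^2}{1-\sum_{k\ge2}\nu_ks_k},\qquad
s_k=\frac{(b_k-\beta)^2}{(a_1^\top\Lambda a_1)(u_k^\top\Lambda^{-1}u_k)}\in(0,1]. \tag{7}$$
*The limit is finite, and at most one $s_k$ equals 1. If $\bar\nu<1$, then $n\|\gamma_{\mathcal V}\|^2V_{\rm or}\xrightarrow{p}\sigma^2/(1-\sum_{k\ge2}\nu_k)$.*

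An invalid instrument in class $k$ therefore costs $s_k$ degrees of freedom. The oracle is beaten whenever two invalid classes have positive proportions.

The last theorem gives the limits of this phenomenon. In setting (P), fix $\epsilon_0>0$ smaller than a third of the least gap between levels. Let $\mathcal Q_n$ be the family with the given classes and invalid levels, with $|\beta-b_1|\le\epsilon_0$ and $\gamma\in[\delta,2\delta]^q$. Let $\mathcal Q_n'$ be the larger family in which each invalid $\ell_j$ may also move by at most $\epsilon_0$, so that ties may be broken.

THEOREM 5. *Suppose* (P) *holds with $\bar\nu>1$, and let $\delta_n>0$ be arbitrary. There is $c>0$ for which the following hold.*

*(a) If $\nu>2$, every confidence set with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal Q_n$ satisfies $\liminf_n\sup_{\mathcal Q_n}\mathbf P(|\mathrm{CI}|\ge c/\sqrt n)\ge c$.*

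*(b) For any $\nu$, the same statement holds with $\mathcal Q'_n$ in place of $\mathcal Q_n$.*

Suppose the majority rule fails, so that $\nu_1\le\nu/2$. Then $\nu<2$ implies $\nu_1<1$, and $\nu>2$ implies $\bar\nu>1$. Under (C3), Theorem 1 gives length of order $1/(n\delta)=o(n^{-1/2})$ on $\mathcal Q_n$ when $0<\nu<2$. Part (a) rules this out when $\nu>2$, so the threshold $q=2n$ is sharp.

Part (b) concerns procedures that are told the valid set but do not rely on ties. When $\bar\nu>1$ and $\nu<2$, interval (4) has a faster rate than any of them can guarantee.

## 5. Numerical Illustration

Take $\Theta=I$ and three classes of asymptotically equal size, with levels $\beta=0$ and $\pm\sqrt3$. The three lines spanned by the $u_k$ are $60^\circ$ apart, so (6) gives $\Lambda=I/(1-\nu/2)$. Table 1 evaluates the limits in Theorem 4.

| $\nu=\lim q/n$ | 0 | 0.6 | 0.9 | 1.2 | 1.6 | 1.8 |
|---|---|---|---|---|---|---|
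| Oracle | 1 | 1.67 | 2.50 | 5.00 | $\infty$ | $\infty$ |
| Interval (4) | 1 | 1.43 | 1.82 | 2.50 | 5.00 | 10.00 |

Table 1: Limits of $n\|\gamma_{\mathcal V}\|^2V_{\rm or}$ and $n\|\gamma_{\mathcal V}\|^2V$, computed from the formulas.

## 6. Conclusion and Discussion

The separation that lets voting find the valid instruments also lets it find the ties among the invalid ones. Under our assumptions, the right benchmark is therefore $V$, which can be much smaller than $V_{\rm or}$.

The gain depends on the ties being exact, just as the plurality rule depends on exact agreement among valid instruments. Theorem 5(b) shows that some such restriction is needed. We have assumed normality and a bounded number of levels. We have not determined the optimal rate for $q>2n$, or whether polynomial-time procedures can reach the threshold.

## A. Supplementary Materials: Proofs of Theorems

### A.1. *Notation and Standard Facts*

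We argue along an arbitrary sequence of parameters, and "w.h.p." means with probability tending to one. Constants $c,C$ depend only on the fixed quantities in the assumptions. Write $r_S=\mu_S+\varepsilon_S$ for signal plus noise, and set
$$\lambda=n\delta^2,\qquad w_k=\sqrt n\,\|\gamma_{\mathcal C_k}\|\ge\sqrt{\lambda|\mathcal C_k|},\qquad d(\ell')^2=n\sum_j\gamma_j^2(\ell'_j-\ell_j)^2 .$$
Let $\bar G$ be $G$ with its $k$th column divided by $w_k$, and let $J=\bar G^\top P_{\ell,\Theta}\bar G$. Then $V=(J^{-1})_{11}/w_1^2$. Let $\mathcal W$ be the set of symmetric $2\times2$ matrices with eigenvalues in $[1/(2M),2M]$.

We use the following standard facts.

(F1) The singular values of an $N\times m$ standard Gaussian matrix with $N\ge m$ lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Also, $\mathbf P(\chi_N^2\le t^2N)\le(\sqrt e\,t)^N$.

(F2) (Hanson–Wright) For a standard Gaussian vector $g$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

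(F3) (Sobolev) Let $f$ be a smooth random function on a fixed ball $U\subset\mathbb R^m$, with values in a Euclidean space of any dimension. Then
$$\mathbf E\sup_U(\|f\|^2+\|\nabla f\|^2)\le C_U\max_{|i|\le m+1}\sup_U\mathbf E\|\partial^if\|^2 .$$

(F4) (Wielandt) If $A$ is positive definite with condition number $\kappa$ and $x^\top y=0$, then $(x^\top Ay)^2\le\big(\frac{\kappa-1}{\kappa+1}\big)^2(x^\top Ax)(y^\top Ay)$.

### A.2. *Preliminary Lemmas*

Lemma 1 and the next three lemmas are proved in Section B.

LEMMA 2. *Under* (C1)–(C3) *and* (D), *w.h.p. the following hold for all $\ell',\ell''\in\mathcal L$ and $S\in\mathcal W$.*

*(i) $\|Z\|\le C\sqrt n$, and all $q$ singular values of $X_{\ell',S}$ lie in $[c\sqrt n,C\sqrt n]$.*

*(ii) $c\,d(\ell')\le\|P_{\ell',S}\,\mu_S\|\le C\,d(\ell')$.*

*(iii) The nuclear, Frobenius and operator norms of $P_{\ell',S}-P_{\ell'',S}$ are at most $C\|\ell'-\ell''\|_p$, with $p=1,2,\infty$ respectively. The matrix $P_{\ell',S}$ is $C$-Lipschitz in $S$ in operator norm.*

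*(iv) The eigenvalues of $J$ lie in $[c,C]$.*

Parts (i), (iii) and (iv) give a continuity property. If $\ell'\in\mathcal L$ has the true classes, then
$$\|\ell'-\ell\|_\infty+\|S-\Theta\|+\max_k\frac{\|\gamma'_{\mathcal C_k}-\gamma_{\mathcal C_k}\|}{\|\gamma_{\mathcal C_k}\|}\to0\quad\Longrightarrow\quad\frac{V(\ell',\gamma',S)}{V}\to1. \tag{8}$$
Indeed, the perturbed information matrix, normalized by the true $w_k$, is $J+o(1)$.

LEMMA 3. *Under* (C1)–(C3) *and* (D), *w.h.p. $\|P_{\ell,I}(A\otimes I_n)P_{\ell,I}\|_F^2\ge cn\|A\|_F^2$ for all symmetric $2\times2$ matrices $A$.*

LEMMA 4. *Under* (P) *with $\nu>2$ and $\bar\nu>1$, w.h.p. $\|X_{\ell,I}^\top x\|\ge c\sqrt n\|x\|$ for all $x\in\mathbb R^{2n}$.*

### A.3. *Proof of Theorem 1*

The bounds on $V$ follow from Lemma 2(iv). Condition on a $Z$ for which Lemma 2 holds.

Keep the true classes, and let $\vartheta=(b',S)$ range over a ball $U\subset\mathbb R^{K+3}$ of small fixed radius around $(b,\Theta)$. Write $X$ and $P$ for the corresponding matrices. By perturbation, the singular values of $X$ remain of order $\sqrt n$ on $U$. Hence $P$ and $\sqrt nX^+$ have derivatives of each order that are bounded in operator norm.

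Let $I_k$ be the diagonal projection onto the coordinates in $\mathcal C_k$, and put
$$A_k=S^{-1/2}e_1\otimes ZI_k/w_k,\qquad N_k=PA_kX^+,\qquad t_k=w_k(b_k'-b_k).$$
Let $\bar G_\vartheta$ have columns $A_k\gamma$. Then $r_S=X\gamma+\zeta$, where $\zeta=\varepsilon_S-\bar G_\vartheta t$. The least squares residual is $P\zeta$, and the fitted first stage is $\gamma+X^+\zeta$.

By Lemma 1, w.h.p. the estimate has the true classes, satisfies $\|t\|\le C\sqrt{\log n}$, and has levels within $o(\Delta)$ of $b$. The constraints on the levels in $\mathcal L$ are then slack. The first-order condition in $b'_k$ reads
$$(A_k\gamma)^\top P\zeta+\zeta^\top N_k\zeta=0. \tag{9}$$

The matrix $N_k$ and each of its derivatives have Frobenius norm at most $C\sqrt{|\mathcal C_k|}/w_k\le C\lambda^{-1/2}$. By (F3), uniformly on $U$,
$$|\varepsilon_S^\top N_k\varepsilon_S-\mathbf E\,\varepsilon_S^\top N_k\varepsilon_S|+\|N_k\varepsilon_S\|+\|N_k^\top\varepsilon_S\|=O_P(\lambda^{-1/2}).$$
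Since $X^+P=0$, we have $\operatorname{tr}N_k=0$. The covariance of $\varepsilon_S$ is within $C\|S-\Theta\|$ of the identity, so
$$|\mathbf E\,\varepsilon_S^\top N_k\varepsilon_S|\le C\|S-\Theta\|\sqrt{n/\lambda}.$$
At $S=\widehat S$ this bound is $O(\sqrt{\log n/\lambda})=o(1)$. Also, $|t^\top\bar G_\vartheta^\top N_k\bar G_\vartheta t|\le C\|t\|^2\lambda^{-1/2}=o(\|t\|)$. The second term of (9) is therefore $o_P(1+\|t\|)$.

By (F3) again, $\bar G_\vartheta^\top P\varepsilon_S$ is Lipschitz on $U$ with constant $O_P(1)$. As the estimate of $\vartheta$ is consistent, (9) becomes
$$Jt=\bar G^\top P_{\ell,\Theta}\,\varepsilon_\Theta+o_P(1+\|t\|).$$
The first term on the right is exactly $N(0,J)$. Lemma 2(iv) gives $\|t\|=O_P(1)$, and then $t_1/\sqrt{(J^{-1})_{11}}\xrightarrow{d}N(0,1)$. The plurality rule gives $\widehat\beta-\beta=t_1/w_1$, which proves the first claim.

Finally, $I_kX^+$ and its derivatives have Frobenius norm at most $C\sqrt{|\mathcal C_k|/n}$. By (F3),
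$$\|\widehat\gamma_{\mathcal C_k}-\gamma_{\mathcal C_k}\|=O_P\big(\sqrt{|\mathcal C_k|/n}\big)=o_P(\|\gamma_{\mathcal C_k}\|).$$
Thus $\widehat V/V\xrightarrow{p}1$ by (8). ∎

### A.4. *Proof of Theorem 2*

Evaluate $X$, $P$, $\bar G$, $J$, $A_k$ and $w_k$ at $\theta_n^0$. By (C3), we can choose $\tau$ with $n^{-1/2}\ll\tau\ll\delta/\sqrt{\log n}$. Fix $\tau_0>1$ and take the prior
$$b_k=b_k^0+t_k/w_k,\quad t\sim N(0,\tau_0^2I_K),\qquad\gamma=\gamma^0+\xi,\quad\xi\sim N(0,\tau^2I_q),$$
with $t$ and $\xi$ independent. This prior does not depend on $Z$, and it gives $\mathcal N_n$ probability $1-o(1)$. The average coverage is therefore at least $1-\alpha-o(1)$. By (8), $V(\theta)/V(\theta^0_n)\xrightarrow{p}1$.

The mean of $r_\Theta$ is
$$X\gamma^0+X\xi+\bar Gt+\sum_kt_kA_k\xi .$$
On the event of Lemma 2, $\mathbf E(\|A_k\xi\|^2\mid Z)\le C\tau^2/\delta^2\to0$. Deleting the last sum thus changes the joint law of parameters and data by $o(1)$ in total variation.

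In the resulting linear model, the posterior of $t$ is Gaussian with precision
$$\tau_0^{-2}I+\bar G^\top(I+\tau^2XX^\top)^{-1}\bar G=\tau_0^{-2}I+J+o(1),$$
because $\|(I+\tau^2XX^\top)^{-1}-P\|\le(1+cn\tau^2)^{-1}$. The posterior variance $V'$ of $\beta$ consequently satisfies $V'\ge(1-o(1))V(\theta_n^0)/(1+C\tau_0^{-2})$.

A set of measure $|\mathrm{CI}|$ has posterior probability at most $\psi(|\mathrm{CI}|/(2\sqrt{V'}))$. We take expectations and return to the original model, which costs $o(1)$ because the variables are bounded. Since $0\le\psi(sx)-\psi(x)\le s-1$ for $s\ge1$ and $x\ge0$,
$$1-\alpha\le\mathbf E\,\psi\Big(\frac{|\mathrm{CI}|}{2\sqrt{V(\theta)}}\Big)+C\tau_0^{-2}+o(1).$$
Letting $n\to\infty$ and then $\tau_0\to\infty$ gives the first bound. The second follows from Jensen's inequality, since $\psi$ is increasing and concave on $[0,\infty)$. ∎

### A.5. *Proof of Theorem 3*

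Give $\mathbb R^{n\times2}$ the inner product $\operatorname{tr}(H\Theta^{-1}H'^\top)$, and put $f=Z_{\mathcal V}\gamma_{\mathcal V}$. By the Schur complement formula, $1/V$ is the squared distance from $fe_1^\top$ to
$$\mathcal A=\mathcal A_-+\{Z_{\mathcal I}H:\ H_{\mathcal C_k}a_k\in\operatorname{span}(\gamma_{\mathcal C_k})\text{ for all }k\ge2\},\qquad\mathcal A_-=\{Z_{\mathcal V}xu_1^\top\}.$$
Here $H_{\mathcal C_k}$ denotes the rows of $H$ indexed by $\mathcal C_k$. Let $\mathcal A_+\supseteq\mathcal A$ be the space obtained by leaving $H$ unrestricted.

Write $e_1=\Theta a_1/\sigma^2+su_1$. The two summands are orthogonal with respect to $\Theta^{-1}$. Hence the squared distance from $fe_1^\top$ to $\mathcal A_-$ is $\|f\|^2/\sigma^2$, and its projection onto $\mathcal A_+$ is
$$sfu_1^\top+Z_{\mathcal I}\phi\,(\Theta a_1)^\top/\sigma^2 .$$
The squared distance to $\mathcal A_+$ is $\|f-Z_{\mathcal I}\phi\|^2/\sigma^2=1/V_{\rm or}$. Thus $\sigma^2/\|f\|^2\le V\le V_{\rm or}$. By (F4), $\|f-Z_{\mathcal I}\phi\|^2\ge4\kappa(1+\kappa)^{-2}\|f\|^2$, and (5) follows.

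Equality $V=V_{\rm or}$ holds exactly when the displayed projection lies in $\mathcal A$. Since $Z$ is injective, this means that $(a_k^\top\Theta a_1)\phi_{\mathcal C_k}\in\operatorname{span}(\gamma_{\mathcal C_k})$ for every $k\ge2$.

In Example 1 we may set $Z^\top Z=n\Sigma$, by continuity. Only two directions of $\mathcal A$ then matter, $Zxu_1^\top$ and $Zyu_2^\top$, because $\mathcal A$ is spanned by them and by directions orthogonal to them and to the target. Put $h=(1+b^2)^{-1/2}$. After normalization, these two directions have inner product $\varrho h$, and their inner products with the normalized target are $0$ and $\varrho bh$. The normalized squared distance is
$$1-\frac{\varrho^2b^2h^2}{1-\varrho^2h^2}=\frac{1-\varrho^2}{1-\varrho^2h^2}.$$
For $\mathcal A_+$ it is $1-\varrho^2$. The ratio of the variances is therefore $1-\varrho^2h^2$. As $b\to0$, this tends to $1-\varrho^2=4\kappa/(1+\kappa)^2$. ∎

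### A.6. *Proof of Theorem 4*

Conditions (C2) and (D) hold with a constant $\Delta$. Write $P=P_{\ell,\Theta}$, $\tilde u_k=\Theta^{-1/2}u_k$ and $\tilde e=\Theta^{-1/2}e_1$. For $j\in\mathcal C_k$, let $x_j=\tilde u_k\otimes Z_j$ and $y_j=\tilde e\otimes Z_j$. Let $P_j$ project onto the orthogonal complement of $\{x_i:i\ne j\}$. It is independent of $Z_j$. Let $\mathcal E$ be the event that Lemma 2(i) holds at $(\ell,\Theta)$. On $\mathcal E$ we have $x_j^\top P_jx_j\ge cn$, and
$$P=P_j-\frac{P_jx_jx_j^\top P_j}{x_j^\top P_jx_j},\qquad I-P=\sum_j\frac{x_jx_j^\top P_j}{x_j^\top P_jx_j}. \tag{10}$$
The second identity holds because the $j$th row of $X_{\ell,\Theta}^+$ is $x_j^\top P_j/(x_j^\top P_jx_j)$.

*The fixed point.* Put $T_n=\operatorname{ptr}(P)/n$ and $T^{(j)}=(I_2\otimes Z_j)^\top P_j(I_2\otimes Z_j)/n$. By (F2), and because $P_j-P$ is a rank-one projection, $\max_j\|T^{(j)}-T_n\|\xrightarrow{p}0$. Applying $\operatorname{ptr}$ to the second identity in (10) gives
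$$I-T_n=\sum_k\nu_k\frac{\tilde u_k\tilde u_k^\top T_n}{\tilde u_k^\top T_n\tilde u_k}+o_P(1).$$
W.h.p., $T_n$ lies in the compact set where $0\preceq T\preceq I$ and $\min_k\tilde u_k^\top T\tilde u_k\ge c/2$. The limiting equation therefore has a solution $T$ in this set. Any solution satisfies $\big(I+\sum_k\nu_k\tilde u_k\tilde u_k^\top/(\tilde u_k^\top T\tilde u_k)\big)T=I$. It is thus invertible, and $\Lambda=\Theta^{1/2}T^{-1}\Theta^{1/2}$ solves (6).

The right side $F(\Lambda)$ of (6) is monotone in $\Lambda$. Suppose that $\Lambda_1$ and $\Lambda_2$ are solutions and that the least $s$ with $\Lambda_1\preceq s\Lambda_2$ exceeds 1. Then $\Lambda_1\preceq F(s\Lambda_2)=s\Lambda_2-(s-1)\Theta$, contradicting minimality. By symmetry the solution is unique, and so $T_n\xrightarrow{p}T$.

*The information matrix.* For $j\in\mathcal C_k$ let $\bar\gamma_j=\gamma_j/\|\gamma_{\mathcal C_k}\|$. With $\omega_{ij}=y_i^\top Py_j/n$,
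$$J_{kl}=\sum_{i\in\mathcal C_k,\,j\in\mathcal C_l}\bar\gamma_i\bar\gamma_j\omega_{ij}.$$
By (10), uniformly in $j\in\mathcal C_k$,
$$\omega_{jj}=\min_s(\tilde e-s\tilde u_k)^\top T^{(j)}(\tilde e-s\tilde u_k)\xrightarrow{p}\min_{a_k^\top x=1}x^\top\Lambda^{-1}x=\frac1{a_k^\top\Lambda a_k}.$$
For $i\ne j$, (10) gives $n|\omega_{ij}|\le|y_i^\top P_jy_j|+C|y_i^\top P_jx_j|$ on $\mathcal E$. Since $P_jy_i$ is independent of $Z_j$, we get $\mathbf E\,\omega_{ij}^2\mathbf 1_{\mathcal E}\le C/n$.

Changing the signs of columns of $Z$ preserves its law, $P$ and $\mathcal E$. Hence the variables $\omega_{ij}\mathbf 1_{\mathcal E}$, $i<j$, are orthogonal in $L^2$, and their total contribution to $J_{kl}$ is $O_P(n^{-1/2})$. It follows that $n\|\gamma_{\mathcal V}\|^2V\xrightarrow{p}a_1^\top\Lambda a_1$.

Multiplying (6) by $a_1$ on both sides gives $a_1^\top\Lambda a_1=\sigma^2+(a_1^\top\Lambda a_1)\sum_{k\ge2}\nu_ks_k$, which yields (7). By Cauchy–Schwarz, $s_k\le1$, with equality only if $u_k$ is parallel to $\Lambda a_1$. This can happen for at most one $k$. Finally, if $\bar\nu<1$, the denominator of $V_{\rm or}$ is distributed as $\|\gamma_{\mathcal V}\|^2\chi^2_{n-|\mathcal I|}$. ∎

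### A.7. *Proof of Theorem 5*

In both cases the mean of $r$ has the form $L_\beta\zeta$. Let $X$ be $X_{\ell,I}$ with valid level $\beta$ and invalid levels $b_2,\dots,b_K$.

- In (a), take $\zeta=\gamma$ and $L_\beta=X$.
- In (b), append to $\gamma$ the coordinates $\gamma_j(\ell_j-b_k)$ for $j\in\mathcal C_k$, $k\ge2$, and take $L_\beta=(X,\ e_1\otimes Z_{\mathcal I})$.

W.h.p., $\|Z\|\le C\sqrt n$ and $L_\beta L_\beta^\top\succeq cnI_{2n}$ for all $|\beta-b_1|\le n^{-1/2}$. In (a), this follows from Lemma 4 by perturbation. In (b), $I_2\otimes Z_{\mathcal I}$ equals $L_\beta$ times a matrix of bounded norm, and (F1) applies because $\bar\nu>1$. On this event,
$$\partial_\beta L_\beta=L_\beta A,\qquad A=L_\beta^+\,\partial_\beta L_\beta,\qquad\|A\|\le C .$$
Thus a small change in $\beta$ can be reproduced by a change in $\zeta$.

Let $\epsilon_1=\min(\epsilon_0,1/2)$ and take the prior $\zeta=\epsilon_1\delta(\xi^0+\xi)$. The vector $\xi^0$ equals $3/(2\epsilon_1)$ on the coordinates of $\gamma$ and zero elsewhere. The $\xi_j$ are i.i.d. with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This prior is supported on the relevant family. The scores $S_j=p'(\xi_j)/p(\xi_j)$ satisfy $\mathbf ES_j=0$, $\mathbf ES_j\xi_j=-1$ and $\mathbf ES_j^2=\pi^2$. Also, $\mathbf E\xi_j=0$.

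For a statistic $\varphi$ with values in $[0,1]$, let $g(\beta,\xi)=\mathbf E_{\beta,\zeta}(\varphi\mid Z)$. Then $\partial_\beta g=(\nabla_\xi g)^\top A(\xi^0+\xi)$. Integration by parts gives
$$|\partial_\beta\mathbf E_\xi g|\le\mathbf E_\xi\big|\operatorname{tr}A+S^\top A\xi+S^\top A\xi^0\big|\le C(\|A\|_F+\|A\xi^0\|)\le C\sqrt n .$$
The second inequality follows by bounding the second moments of the three centred sums $\sum_jA_{jj}(1+S_j\xi_j)$, $\sum_{i\ne j}A_{ij}S_i\xi_j$ and $S^\top A\xi^0$.

Let $Q_\beta$ be the law of the data averaged over the prior. We have shown that $\mathrm{TV}(Q_\beta,Q_{b_1})\le C\sqrt n|\beta-b_1|+o(1)$. Take $U=[b_1-c_1n^{-1/2},\,b_1+c_1n^{-1/2}]$ with $c_1$ small. For large $n$, coverage gives $Q_{b_1}(\beta\in\mathrm{CI})\ge(1-\alpha)/2$ for every $\beta\in U$. Integrating over $U$, the variable $|\mathrm{CI}\cap U|/|U|\in[0,1]$ has $Q_{b_1}$-mean at least $(1-\alpha)/2$. It therefore exceeds $(1-\alpha)/4$ with probability at least $(1-\alpha)/4$. ∎

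## B. Supplementary Materials: Proofs of Lemmas

### B.1. *Proof of Lemma 2*

Let $\mathcal H$ be the cone of $q\times2$ matrices $H$ with the following property. For some $\ell'\in\mathcal L$, with classes $\mathcal C'_k$ and levels $b'_k$,
$$H_{\mathcal C_k'}\,a(b_k')\in W_k:=\operatorname{col}(B_{\mathcal C'_k})\quad\text{for every }k.$$
The space $W_k$ has dimension at most 2 and does not depend on $b'_k$. By (F1), $\|Z\|\le C\sqrt n$ w.h.p. We claim that, w.h.p.,
$$\|ZH\|_F\ge c\sqrt n\,\|H\|_F\quad\text{for all }H\in\mathcal H. \tag{11}$$

If $q\le(1-\eta)n$, this follows from (F1). Otherwise $\Delta\ge\eta$. Normalize $\|H\|_F=1$, and let $\bar u_k$ and $\bar a_k$ be the unit vectors along $u(b_k')$ and $a(b_k')$. Then
$$H_{\mathcal C'_k}=x_k\bar u_k^\top+y_k\bar a_k^\top,\qquad y_k\in W_k,\qquad\sum_k(\|x_k\|^2+\|y_k\|^2)=1 .$$
For each of the at most $K_0^q\le C^n$ partitions, $H$ is a $C$-Lipschitz function of $(x,y,b')$, which ranges over a set of bounded Euclidean norm. Let $\varsigma(H)$ be the smaller singular value of $H$. For fixed $H$, (F1) gives
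$$\mathbf P(\|ZH\|_F\le t\sqrt n)\le\min\{(Ct)^n,\ (Ct/\varsigma(H))^{2n}\}. \tag{12}$$

*Matrices with $\varsigma(H)\le\rho$.* Choose a unit vector $v$ with $\|Hv\|\le\rho$. The lines spanned by the $\bar u_k$ are separated by constant angles, so $|\bar u_k^\top v|\ge c$ for all but at most one $k$. For these $k$, the inequality $\|x_k\bar u_k^\top v+y_k\bar a_k^\top v\|\le\rho$ puts $x_k$ within $C\rho$ of $W_k$. The remaining class has at most $(1-\eta)n$ members.

These matrices therefore have a $C\rho$-net, chosen among them, of size at most $C^n\rho^{-(1-\eta)n-5K_0}$. For any constant $C'$, (12) shows that all net points satisfy $\|ZH\|_F>C'\rho\sqrt n$, except with probability $C^n\rho^{\eta n-5K_0}$. Choose $C'$ large enough to absorb the approximation error, and then fix $\rho$ small enough that this probability vanishes. This proves (11) for these matrices.

*Matrices with $\varsigma(H)>\rho$.* These have a $\rho'$-net, chosen among them, of size at most $C^n(\rho')^{-q-3K_0}$. By the second bound in (12), the corresponding failure probability is at most $C^n\rho^{-2n}(\rho')^{2n-q-3K_0}$. Since $2n-q\ge\eta n$, it vanishes for a small fixed $\rho'$. This completes the proof of (11).

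We now deduce the four parts.

(i) Apply (11) to matrices with rows $x_ju(\ell'_j)^\top$.

(ii) The norm $\|P_{\ell',S}\mu_S\|$ is the minimum of $\|Z(B-B')S^{-1/2}\|_F$ over matrices $B'$ of the form in (i). Every such $B-B'$ lies in $\mathcal H$, and $\min_{B'}\|B-B'\|_F^2=\sum_j\gamma_j^2(\ell_j-\ell_j')^2/(1+\ell_j'^2)$.

(iii) For two matrices $X',X''$ with complementary projections $P',P''$,
$$P'-P''=P'(X''-X')X''^+-\big(P''(X'-X'')X'^+\big)^\top .$$
Now use (i) and $X_{\ell',S}-X_{\ell'',S}=S^{-1/2}e_1\otimes Z\operatorname{diag}(\ell'-\ell'')$. The same identity handles changes in $S$.

(iv) The form $t^\top Jt$ is the minimum over $x$ of $\|ZH\Theta^{-1/2}\|_F^2$, where $H$ has rows $t_k\gamma_je_1^\top/w_k-x_ju_k^\top$ for $j\in\mathcal C_k$. Since $H_{\mathcal C_k}a_k=t_k\gamma_{\mathcal C_k}/w_k$, we have $H\in\mathcal H$ and $\|H\|_F\ge c\|t\|/\sqrt n$. For the upper bound take $x=0$. ∎

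### B.2. *Proof of Lemma 3*

Write $P=P_{\ell,I}$ and $\mathbf A=A\otimes I_n$. If $q\le(1-\eta)n$, the range of $P$ contains $\mathbb R^2\otimes\operatorname{col}(Z)^\perp$, so $\|P\mathbf AP\|_F^2\ge(n-q)\|A\|_F^2$.

Otherwise, set aside the last $m=\lfloor\eta n/4\rfloor$ observations. Let $X_1$ and $X_2$ be the parts of $X_{\ell,I}$ belonging to the first $n-m$ and the last $m$ observations. Lemma 2(i) applies to $X_1$ with $\eta/2$ in place of $\eta$. After reordering coordinates, the map
$$Fx=\big(-X_1(X_1^\top X_1)^{-1}X_2^\top x,\ x\big)$$
takes values in the range of $P$, and $\|F\|\le C$ w.h.p. Hence $\|P\mathbf AP\|_F\ge c\|F^\top\mathbf AF\|_F$.

Condition on $X_1$. The symmetric part of the $(i,j)$ block of $F^\top\mathbf AF$ is $A_{ij}I_m+WQ_{ij}(A)W^\top$. Here $W$ is an $m\times q$ standard Gaussian matrix, and $Q_{ij}(A)$ is symmetric, nonrandom and linear in $A$.

For fixed $s$ and symmetric $Q$, let $f=\|sI_m+WQW^\top\|_F^2$. Direct calculation gives
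$$\mathbf Ef=m(s+\operatorname{tr}Q)^2+m(m+1)\|Q\|_F^2\ge cns^2,$$
where we used $\|Q\|_F^2\ge(\operatorname{tr}Q)^2/q$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbf E\|\nabla f\|^2$ gives
$$\operatorname{Var}f\le16\|Q\|_F^2\,\mathbf E(f\|W\|^2)\le Cn^{-1}\,\mathbf Ef\,(\mathbf Ef^2)^{1/2}.$$
Thus $\operatorname{Var}f\le C(\mathbf Ef)^2/n$ for large $n$.

Summing over the four blocks gives a random quadratic form in $A$. Its mean is at least $cn\|A\|_F^2$, and at each fixed $A$ its relative standard deviation is $O(n^{-1/2})$. Apply Chebyshev's inequality to three matrices that are orthonormal for the mean form and to their pairwise sums. By polarization, w.h.p. the random form is at least half its mean for all $A$. ∎

### B.3. *Proof of Lemma 1*

Condition on a $Z$ satisfying Lemmas 2 and 3. For $\ell'\in\mathcal L$, write
$$h=\ell'-\ell,\qquad d=d(\ell'),\qquad m=\#\{j:|h_j|\ge\Delta/4\},\qquad N_S=P_{\ell',S}-P_{\ell,S}.$$

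*Uniform noise bounds.* Outside its $m$ exceptional coordinates, $\ell'$ is constant on each true class, since its values are $\Delta/2$ apart. It is therefore described by the exceptional set and at most $m+K_0$ bounded numbers. For each $m$, the pairs $(\ell',S)\in\mathcal L\times\mathcal W$ with this $m$ thus have an $n^{-10}$-net of size $n^{C(m+1)}$.

Put $x=C(m+1)\log n$. Lemma 2, the Gaussian tail bound, (F2) and a union bound show that w.h.p., for all $(\ell',S)$,
$$\begin{aligned}
|\varepsilon_S^\top P_{\ell',S}\,\mu_S|&\le Cd\sqrt x+1,\\
|\varepsilon_S^\top N_S\,\varepsilon_S|&\le C\big(\|S-\Theta\|\,\|h\|_1+\|h\|\sqrt x+x\big),\\
\|N_I\,\varepsilon_I\|&\le C(\|h\|+\sqrt x).
\end{aligned} \tag{13}$$
In the second line, we bounded the mean using $\operatorname{tr}N_S=0$ and the nuclear norm of $N_S$. The bounds extend from the nets because $\|\varepsilon_I\|\le C\sqrt n$ w.h.p., and then every term is $O(n^2)$-Lipschitz for fixed $m$.

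We have $\|h\|\le d/\sqrt\lambda$, $\|h\|_1\le\sqrt{2n}\,\|h\|$ and $m\le16d^2/(\lambda\Delta^2)$. By (C3),
$$x\le C\log n+o(1)\,d^2 .$$

*Updating the levels.* At $\ell'=\widehat\ell(S)$, comparison with $\ell\in\mathcal L$ gives
$$\|P_{\ell',S}\mu_S\|^2+2\varepsilon_S^\top P_{\ell',S}\mu_S+\varepsilon_S^\top N_S\varepsilon_S\le0 .$$
Lemma 2(ii) and (13) yield
$$d\le C\sqrt{\log n}+C\|S-\Theta\|\sqrt{n/\lambda}. \tag{14}$$
In particular, $d=o(\sqrt n)$ uniformly over $S\in\mathcal W$.

*Updating the covariance.* Write $P'=P_{\ell',I}$, $P=P_{\ell,I}$ and $\mathcal T_{\ell'}(A)=\operatorname{ptr}(P'(A\otimes I_n)P')/n$. The normal equations in (3) are
$$\mathcal T_{\ell'}(\widehat\Theta(\ell'))=\operatorname{ptr}(P'rr^\top P')/n .$$
By Lemma 3, $\mathcal T_\ell$ has a bounded inverse on symmetric matrices. By Lemma 2 and (13),
$$\|\mathcal T_{\ell'}-\mathcal T_\ell\|\le C\|h\|_1/n\le Cd/\sqrt n,\qquad\|P'r-P\varepsilon_I\|\le C(d+\sqrt{\log n}).$$
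By (F2), $\operatorname{ptr}(P\varepsilon_I\varepsilon_I^\top P)/n$ is w.h.p. within $C\sqrt{\log n/n}$ of $\mathcal T_\ell(\Theta)$. Combining these facts with (14), for all $S\in\mathcal W$,
$$\|\widehat\Theta(\widehat\ell(S))-\Theta\|\le\frac{C(d+\sqrt{\log n})}{\sqrt n}\le C\sqrt{\frac{\log n}n}+\frac C{\sqrt\lambda}\|S-\Theta\| .$$

Since $\lambda\to\infty$, the iterates stay in $\mathcal W$, and after $\lceil\log n\rceil$ steps $\|\widehat S-\Theta\|\le C\sqrt{\log n/n}$. Then (14) gives $d(\widehat\ell)\le C\sqrt{\log n}$. Hence $\|\widehat\ell-\ell\|_\infty\le C\sqrt{\log n/\lambda}=o(\Delta)$. The distinct values of each vector are at least $\Delta/2$ apart, so their classes coincide. ∎

### B.4. *Proof of Lemma 4*

Identify a unit vector $x$ with $H\in\mathbb R^{n\times2}$. Then $\|X_{\ell,I}^\top x\|^2=\sum_k\|Z_{\mathcal C_k}^\top Hu_k\|^2$, and $\|X_{\ell,I}\|\le C\sqrt n$ w.h.p.

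First suppose that $\|Hu_k\|\le\rho$ for some $k$, where $\rho\le1/2$. Then $H$ is within $\rho$ of $ya_k^\top/\|a_k\|$ for some $y$ with $\|y\|\ge1/2$. We have $|a_k^\top u_l|\ge c$ for $l\ne k$. By plurality, $\nu-\nu_k\ge\bar\nu>1$, so (F1) gives $\|Z_{\mathcal C_k^c}^\top y\|\ge c\sqrt n\|y\|$ for all $y$, w.h.p. Thus $\|X_{\ell,I}^\top x\|\ge(c-C\rho)\sqrt n$. Fix $\rho$ small enough that this is positive.

For each remaining $H$, the vector $X_{\ell,I}^\top x$ has $q$ independent Gaussian coordinates with standard deviation at least $\rho$. Take a $\rho'$-net among these matrices of size $(C/\rho')^{2n}$. By (F1), the probability that $\|X_{\ell,I}^\top x\|\le C'\rho'\sqrt n$ at some net point is at most $(C/\rho')^{2n}(C\rho'/\rho)^q$. Since $\nu>2$, this vanishes for a small fixed $\rho'$. With $C'$ chosen first to absorb the approximation error, the lemma follows. ∎
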